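# On Deciding the Existence of Nonblocking Supervisors Resilient to Smart Sensor Attacks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor attack falsifies the observations of a discrete event system so that the plant can be damaged while the supervisor notices nothing. Su's decidability theorem states that, for a finite plant and a regular damage language, one can decide whether some nonblocking supervisor withstands all such attacks. In his model the attacker may replace each observable event, depending on the history, by a string from a fixed finite set that contains the empty string. We give a short, self-contained proof of this theorem. We first show that resilience is a reachability condition, which one subset construction can track. Next, we show that nonblockingness can be achieved by repeating a fixed schedule of control decisions, built in the same way as a reset word for an automaton with a sink. The decision procedure is then a single pruning loop, and it yields a finite-state supervisor whenever any solution exists. For deterministic input automata and an explicitly listed set of replacements, it takes singly exponential time, whereas the original bound is triply exponential.

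## 1 Introduction

A supervisor that receives its observations over a network may be shown events that never happened. In the Ramadge–Wonham framework [1] it can then issue a legitimate sequence of commands at the wrong plant states. Such an attack is called smart if it makes damage possible and never produces an observation that the supervisor rejects. A designer would like to know whether some supervisor excludes all smart attacks and still lets the plant complete its tasks.

One line of research fixes the supervisor and synthesizes an attack [2], [3]. A second line synthesizes the supervisor, for instance against a given sensor attack model [4], against covert actuator attackers [5], or so as to realize a prescribed language under attack [6]. In this second line, Su [7] established that the existence of a nonblocking supervisor resilient to all smart sensor attacks is decidable. His argument describes attacks by *risky pairs* and encodes these pairs through four maps on languages. It then computes a supremal conditionally controllable sublanguage, applies a subset construction, and searches through the sub-automata of the result.

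Without attacks, nonblocking control under partial observation was treated by Inan [8], Yoo and Lafortune [9], and Yin and Lafortune [10]. The last work is the closest to ours in method. It prunes a structure of state estimates and then unfolds it to obtain a supervisor. That supervisor is also maximally permissive, which we do not require.

This paper gives a shorter proof of Su's theorem, in two steps. The first replaces the encoding of risky pairs by the set of states to which an attacker may have driven the plant. The second replaces both the search in [7] and the unfolding in [10] by a periodic schedule, so that the supervisor needs only its estimates and a cyclic counter.

Several ingredients are borrowed. Our Theorem 1 is a reformulation of the risky-pair criterion [7, Theorem 1]. Treating robustness as partial-observation control of an attacked plant goes back at least to [4]. Our viable sets play the role of the non-blocking all inclusive controller of [10], and similar graphs are used for almost-sure reachability in partially observable Markov decision processes [11]. The schedule adapts the classical construction of a reset word that sends the states of an automaton to a sink one at a time; see [12], [13]. Our contribution is the combination, and in particular the use of that construction for nonblockingness. No result of these works is assumed.

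Section 2 gives an example, and Section 3 fixes the model. Sections 4 and 5 characterize the existence of a smart attack and of a resilient supervisor, respectively. Section 6 derives decidability, and Section 7 concludes. Theorems 1 and 2 are proved in the Appendix.

## 2 A motivation example: a machine with two tools

A machine is loaded with a part of type 1 or 2 by an uncontrollable, unobservable event $e_1$ or $e_2$. Tool $a$ finishes type 1 and tool $b$ finishes type 2, but applying $b$ after $a$ ruins the part. The tools are controllable and unobservable. The supervisor sees only a clock tick $c$ and the ejection $d$ of the part, both uncontrollable. Thus

$$L_m(G)=e_1c^*ad\cup e_2c^*bd,\qquad L(G)=\overline{L_m(G)\cup e_1c^*abd},\qquad L_{dam}=e_1c^*ab .$$

After any number of ticks, either type of part may still be waiting. A nonblocking supervisor must therefore enable each tool after infinitely many of the strings $c^k$, and never both at once. Alternating between the tools achieves this. It is also resilient: no observation separates $a$ from $b$ in a damage string, so damage would need a single command containing both.

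The set of possible plant states is the same immediately after every tick. Hence a supervisor that chooses its command from this set alone must block. We shall see that adding a cyclic counter to suitable estimates always suffices.

## 3 The smart sensor attack model

### 3.1 Preliminaries on supervisory control

The plant is a deterministic finite automaton $G=(X,\Sigma,\xi,x_0,X_m)$ with a partial transition function, closed behaviour $L(G)$ and marked behaviour $L_m(G)$. We abbreviate $\xi(x_0,s)$ to $\xi(s)$. The uncontrollable, observable and unobservable events form the sets $\Sigma_{uc}$, $\Sigma_o$ and $\Sigma_{uo}$, and $P:\Sigma^*\to\Sigma_o^*$ erases the unobservable events. The set of *control patterns* is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$.

A *supervisor* is a map $V:\Sigma_o^*\to\Gamma$. Let $L(V)$ consist of the strings $\sigma_1\cdots\sigma_k\in\Sigma^*$ such that $\sigma_i\in V(P(\sigma_1\cdots\sigma_{i-1}))$ for all $i$. The closed-loop behaviour is $L(V/G)=L(V)\cap L(G)$. The supervisor is *nonblocking* if every string of $L(V/G)$ is a prefix of a string of $L(V/G)\cap L_m(G)$.

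We call $V$ *finitely representable* if $V(t)$ is determined by the state that some finite automaton reaches on reading $t$. Removing the disabled transitions and self-looping the enabled unobservable events then gives the realization $S$ used in [7], with $L(S)=L(V)$.

### 3.2 Smart sensor attacks

Fix a finite set $\Delta\subseteq\Sigma_o^*$ with $\epsilon\in\Delta$, written $\Delta_n$ in [7]. An *attack* is a map $A:\Sigma_o^*\to\Sigma_o^*$ such that

$$A(\epsilon)=\epsilon,\qquad A(y\sigma)\in A(y)\Delta\quad(y\in\Sigma_o^*,\ \sigma\in\Sigma_o).$$

Only its values on $P(L(G))$ matter. It is *regular* if a finite-state transducer computes it. Under attack, the plant is controlled by the supervisor $V\circ A$.

**Definition 1.** Let $L_{dam}\subseteq L(G)$ be regular. An attack $A$ on $V/G$ is *smart* if it is

1. *covert*: $A(P(L(V\circ A/G)))\subseteq L(V)$, and
2. *damaging*: $L(V\circ A/G)\cap L_{dam}\neq\varnothing$.

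The supervisor $V$ is *resilient* if $L(V/G)\cap L_{dam}=\varnothing$ and there is no regular smart attack on $V/G$. □

These are the weak attacks of [7]. Every strong attack in the sense of [7] is also weak, so a resilient supervisor excludes both kinds.

**Remark 1.** The recursion for $A$ is printed in [7] as $A(s\sigma)=A(s)A(\sigma)$. However, the transducers of that paper and the attack built in the proof of its Theorem 1 choose replacements according to the history, and we follow this usage. Erasure, that is $\epsilon\in\Delta$, belongs to the model of [7] and is used in the same proof. As in [7, Theorem 5], no event is protected from the attacker, and nonblockingness refers to the loop without attack.

Let $D$ be a complete deterministic automaton recognizing $L_{dam}$. We replace $G$ by its product with $D$, marking states according to $G$ alone. This preserves $L(G)$ and $L_m(G)$, and provides a set $X_d\subseteq X$ such that

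$$L_{dam}=\{s\in L(G)\mid\xi(s)\in X_d\}.$$

## 4 A reachability condition for the existence of a smart sensor attack

Let $U$ be the set of suffixes of strings in $\Delta$, and fix a supervisor $V$. A *configuration* $(t,x,u)\in\Sigma_o^*\times X\times U$ records the string $t$ received by the supervisor, the plant state $x$, and a buffer $u$ of fake events not yet delivered. There are two kinds of moves.

- A *plant move* under the pattern $V(t)$ leads from $(t,x,\epsilon)$ to $(t,\xi(x,\sigma),u)$, where $\sigma\in V(t)$ and $\xi(x,\sigma)$ is defined. Here $u$ is any member of $\Delta$ if $\sigma$ is observable, and $u=\epsilon$ otherwise.
- A *delivery* leads from $(t,x,\sigma u)$ to $(t\sigma,x,u)$, provided that $\sigma\in V(t)$.

Let $R_V(t)$ be the set of pairs $(x,u)$ such that $(t,x,u)$ is reachable from $(\epsilon,x_0,\epsilon)$.

**Theorem 1.** In the model of Section 3, there is a smart attack on $V/G$ if and only if $R_V(t)$ meets $X_d\times\{\epsilon\}$ for some $t\in\Sigma_o^*$. In that case there is a regular smart attack. □

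The reason is that the attacker can replay the replacements of one damaging run, whatever the plant does, and erase everything afterwards.

## 5 Nonblocking resilient supervisors

**Problem 1.** Given $G$, $L_{dam}$ and $\Delta$ as in Section 3, decide whether a nonblocking resilient supervisor exists, and if so compute a finitely representable one. □

For a supervisor $V$ and $t\in\Sigma_o^*$, put

$$E_V(t)=\{\xi(s)\mid s\in L(V/G),\ P(s)=t\},\qquad q_V(t)=(V(t),E_V(t),R_V(t)).$$

The triple $q_V(t)$ holds the current pattern, the estimate without attack, and the estimate under attack. Call a triple $(\gamma,E,R)\in\Gamma\times2^X\times2^{X\times U}$ *safe* if $E$ misses $X_d$ and $R$ misses $X_d\times\{\epsilon\}$. By Theorem 1,

$$V\text{ is resilient}\iff q_V(t)\text{ is safe for every }t\in\Sigma_o^*.\tag{1}$$

These triples can be computed recursively. Let $[\gamma,E,R]$ be the triple obtained from $(\gamma,E,R)$ by closing $E$ under transitions labelled in $\gamma\cap\Sigma_{uo}$, and closing $R$ under plant moves under $\gamma$. Triples of this form are called *information states*. The *initial* ones are $[\gamma,\{x_0\},\{(x_0,\epsilon)\}]$ with $\gamma\in\Gamma$. For $\sigma\in\Sigma_o$, the *$\sigma$-successors* of $(\gamma,E,R)$ are

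$$\begin{cases}\big[\gamma',\ \xi(E,\sigma),\ \{(x,u)\mid(x,\sigma u)\in R\}\big]&\text{if }\sigma\in\gamma,\\ [\gamma',\varnothing,\varnothing]&\text{otherwise,}\end{cases}$$

one for each $\gamma'\in\Gamma$.

**Proposition 1.** Let $\theta$ map $\Sigma_o^*$ to triples, and let $V$ be its first component. Then $\theta=q_V$ if and only if $\theta(\epsilon)$ is initial and $\theta(t\sigma)$ is a $\sigma$-successor of $\theta(t)$ for all $t\in\Sigma_o^*$ and $\sigma\in\Sigma_o$. □

*Proof:* A string of $L(V/G)$ observed as $t\sigma$ consists of one observed as $t$, the event $\sigma\in V(t)$, and unobservable events of $V(t\sigma)$. Likewise, a run to a configuration $(t\sigma,\cdot,\cdot)$ consists of a run to some $(t,\cdot,\cdot)$, the delivery of $\sigma\in V(t)$, and plant moves under $V(t\sigma)$. For the empty observation only the last part is present. Hence $q_V$ satisfies both conditions. By induction on $|t|$, only one map with first component $V$ does so. ■

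With a set $Q$ of information states we associate a finite graph. Its *nodes* are the pairs $(q,x)$ with $q=(\gamma,E,R)\in Q$ and $x\in E$. A node is *marked* if $x\in X_m$. For each $\sigma\in\gamma$ with $\xi(x,\sigma)$ defined, there are edges

$$(q,x)\xrightarrow{\ \sigma\ }(q',\xi(x,\sigma)),\tag{2}$$

where $q'=q$ if $\sigma$ is unobservable, and $q'$ is any $\sigma$-successor of $q$ in $Q$ otherwise. In both cases the target is again a node.

**Definition 2.** The set $Q$ is *viable* if every $q\in Q$ satisfies the following:

- (V1) $q$ is safe;
- (V2) $q$ has a $\sigma$-successor in $Q$ for each $\sigma\in\Sigma_o$;
- (V3) every node $(q,x)$ has a path to a marked node in the graph of $Q$. □

The paths in (V3) may demand conflicting choices of successors, as the two types of part do in Section 2. We resolve the conflicts by making the choices depend on time.

Let $Q$ be viable. A *selector* is a map $f:Q\times\Sigma_o\to Q$ such that $f(q,\sigma)$ is always a $\sigma$-successor of $q$. An observable edge (2) *agrees* with $f$ if $q'=f(q,\sigma)$. By (V2), selectors exist, and every observable edge agrees with one.

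A *schedule* is a string $w=f_1\cdots f_k$ of selectors. A path *follows* $w$ if it has at most $k$ observable edges and the $j$th of them agrees with $f_j$ for each $j$. It *exhausts* $w$ if, in addition, it has exactly $k$ observable edges. The schedule *serves* a node $v$ if some path from $v$ to a marked node follows it.

**Lemma 1.** Let $Q$ be viable, and let its graph have $M$ nodes.

(a) If a schedule $w$ does not serve a node $v$, then some path from $v$ exhausts $w$.

(b) Some nonempty schedule of length at most $1+M^2$ serves every node. □

*Proof:* (a) Among the paths from $v$ that follow $w=f_1\cdots f_k$, take one with the largest number $j$ of observable edges. By (V3), continue it to a marked node. The continuation contains an observable edge, since $w$ does not serve $v$. If $j<k$, we could stop after the first such edge and change its target to agree with $f_{j+1}$, contradicting the choice of $j$. Hence $j=k$.

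(b) Start with a schedule $w$ consisting of one selector. If some node $v$ is not served, take a path from $v$ that exhausts $w$, and continue it by a shortest path to a marked node. For each observable edge of the continuation, in order, append to $w$ a selector with which that edge agrees. The longer schedule serves $v$ and every node served before. There are at most $M$ such rounds, and each appends fewer than $M$ selectors. ■

Suppose that $Q$ contains an initial information state $q_0$. Take $w=f_1\cdots f_k$ from Lemma 1(b), and repeat it forever:

$$\theta(\epsilon)=q_0,\qquad\theta(t\sigma)=f_{1+(|t|\bmod k)}(\theta(t),\sigma).\tag{3}$$

**Theorem 2.** In the model of Section 3, a nonblocking resilient supervisor exists if and only if some viable set contains an initial information state. In that case the first component of (3) is such a supervisor, and it is finitely representable with $k|Q|$ states. □

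In the example of Section 2, let $Q$ consist of the information states generated by the two patterns $\Sigma_{uc}\cup\{a\}$ and $\Sigma_{uc}\cup\{b\}$. Let the selectors $f_a$ and $f_b$ always choose the first and the second pattern, respectively. Then $f_af_bf_af_b$ serves every node, and (3) alternates between the tools.

## 6 Decidability of the existence of a nonblocking resilient supervisor

**Theorem 3** (cf. [7, Theorem 5]). Given a finite plant $G$, a regular language $L_{dam}\subseteq L(G)$ and a finite set $\Delta\subseteq\Sigma_o^*$ containing $\epsilon$, it is decidable whether a nonblocking resilient supervisor exists. If one exists, a finitely representable one can be computed. □

*Proof:* There are finitely many sets of information states, and (V1)–(V3) can be checked for each of them. The construction in Lemma 1(b) is effective. Now apply Theorem 2. ■

It is not necessary to try every set. Start with all information states, and repeatedly delete one that violates (V1), (V2) or (V3) with respect to the current set. A state that satisfies these conditions in one set satisfies them in every larger set. Hence no member of a viable set is ever deleted, and the loop ends with the largest viable set.

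Let $|G|$ and $|D|$ be the numbers of states of the original plant and of $D$. There are at most

$$N=2^{|\Sigma|+|G||D|(1+|U|)}$$

information states, where $|U|\le1+\sum_{u\in\Delta}|u|$. The loop and the construction of the schedule consist of polynomially many graph searches, each of size polynomial in $N$. Decision and synthesis therefore take time $2^{O(|\Sigma|+|G||D||U|)}$. The bound in [7, Section 6] is a tower of three exponentials.

**Remark 2.** Our covertness condition is that of [7, Definition 1]. In [7, Theorem 1] the fake observation is instead required to lie in $P(L(V/G))$, a prefix-closed subset of $L(V)$. Theorems 2 and 3 also hold if covertness is defined with this set. Indeed, $t\in P(L(V/G))$ means $E_V(t)\neq\varnothing$. In the proof of Theorem 1, the string $t$ obtained from an attack is one of its covert outputs, and the attack obtained from $t$ outputs only prefixes of $t$. So Theorem 1 holds with the added requirement $E_V(t)\neq\varnothing$. If all triples with $E=\varnothing$ are also declared safe, then (1) remains true, and nothing else changes.

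**Remark 3.** Lemma 1 has no counterpart in [7], but some step of this kind is needed. Condition (2) of [7, Definition 5] permits one pattern for each pair consisting of the last observed event and a state of the subset construction. Take the plant of Section 2 with $L_{dam}=\varnothing$, and use minimal automata. All strings of $c^+$ then lead to the same pair. As we read that definition, the supervisors searched in [7] are therefore constant on $c^+$ and block, although the alternating supervisor is a solution. By Theorem 3, the decidability statement itself is unaffected.

## 7 Conclusions

We have reproved Su's decidability theorem for finite plants, regular damage languages, and attackers with a finite set of replacements that includes erasure. The proof uses one subset construction and one lemma on finite graphs. It also shows that whenever any solution exists, there is one whose memory consists of an information state and a cyclic counter.

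Erasure is used to keep the attack of Theorem 1 covert after its replay has ended. The argument does not cover protected events, since the attacker could not overwrite them during or after the replay.

## Appendix

**1. Proof of Theorem 1.** For the ONLY IF part, let $A$ be smart. We claim that $(A(P(s)),\xi(s),\epsilon)$ is reachable for every $s\in L(V\circ A/G)$. This is clear for $s=\epsilon$. Suppose that it holds for $s$, and let $s\sigma\in L(V\circ A/G)$. Write $A(P(s))=t$ and $A(P(s\sigma))=tu$. Since $\sigma\in V(t)$, a plant move leads to $(t,\xi(s\sigma),u)$. Covertness gives $tu\in L(V)$, so the events of $u$ can be delivered one by one. This proves the claim. Applying it to a string of $L(V\circ A/G)\cap L_{dam}$ gives the required configuration.

For the IF part, take a run to $(t,x,\epsilon)$ with $x\in X_d$. Its plant moves spell a string $s\in L_{dam}$. Let $u_1,\dots,u_r\in\Delta$ be the strings chosen at its observable plant moves. The buffer ends empty and every delivered event was enabled, so $t=u_1\cdots u_r\in L(V)$. Define

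$$A(y)=u_1\cdots u_{\min(|y|,r)}\qquad(y\in\Sigma_o^*).$$

This is an attack because $\epsilon\in\Delta$. It is regular because it only counts up to $r$, and covert because all its values are prefixes of $t$. Finally, let $s'\sigma$ be a prefix of $s$. The corresponding plant move starts with an empty buffer, so the supervisor has then received exactly $A(P(s'))$. Hence $\sigma\in V(A(P(s')))$. Thus $s\in L(V\circ A/G)$, and $A$ is smart. ■

**2. Proof of Theorem 2.** For the ONLY IF part, let $V$ be nonblocking and resilient, not necessarily finitely representable. Let $Q$ be the set of values of $q_V$. By Proposition 1 and (1), it contains an initial information state and satisfies (V1) and (V2). By the definition of $E_V$, its nodes are exactly the pairs

$$v(s)=(q_V(P(s)),\xi(s)),\qquad s\in L(V/G).$$

Whenever $s\sigma\in L(V/G)$, there is an edge from $v(s)$ to $v(s\sigma)$. A marked extension of $s$ in $L(V/G)$ therefore gives a path from $v(s)$ to a marked node. This is (V3).

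For the IF part, let $V$ be the first component of the map $\theta$ in (3). Proposition 1 gives $\theta=q_V$. All values of $\theta$ lie in $Q$, so $V$ is resilient by (V1) and (1). An automaton with $k|Q|$ states computes $(\theta(t),|t|\bmod k)$, so $V$ is finitely representable.

It remains to show that $V$ is nonblocking. Let $s\in L(V/G)$ and $i=|P(s)|\bmod k$. Since $\theta=q_V$, the pair $v=(\theta(P(s)),\xi(s))$ is a node. The next selectors used by (3) are those of $w'=f_{i+1}\cdots f_k$, followed by those of $w$. By Lemma 1(a), either $w'$ serves $v$, or some path from $v$ exhausts $w'$. In the latter case $w$ serves the endpoint of that path, because it serves every node. In both cases some path from $v$ to a marked node follows $w'w$.

By (2) and (3), the node reached on this path after reading $s'$ is $(\theta(P(ss')),\xi(ss'))$. Each event on the path is therefore enabled by $V$ and defined in $G$. Its label extends $s$ to a string of $L(V/G)\cap L_m(G)$. ■
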